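\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Is}{I^{\to}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\pa}{\mathrm{par}}

\begin{document}

\title{A quantum Stein's lemma for signalling, and a reverse Shannon theorem for bipartite channels that holds with non-signalling assistance but fails with entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a point-to-point quantum channel, a single number gives the Stein exponent for testing it against all replacer channels, its quantum-feedback-assisted capacity, and its entanglement-assisted simulation cost. We study this identity for finite-dimensional bipartite channels, where both parties have an input and an output. First, we determine the Stein exponent and the strong converse exponent for testing such a channel against all channels that do not signal from Alice to Bob. Both are given by a multiplicative interpolation norm of the Stinespring isometry of a single use, and adaptivity does not improve them. Second, we prove a reverse Shannon theorem: with non-signalling assistance and free backward communication, the forward capacity and the forward cost of block simulation both equal the Stein exponent, and both satisfy a strong converse. Third, we show that entanglement cannot replace the non-signalling assistance. An explicit controlled-phase gate on two $d$-dimensional systems, with $d$ arbitrarily large, has capacity below $15$ bits even with entanglement and quantum feedback. Its Stein exponent, its non-signalling-assisted capacity and its simulation cost all exceed $\frac12\log_2 d$.
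\end{abstract}

\section{Introduction}

A channel can carry messages only if it can be told apart from the channels that carry none. For a channel $\N$ from Alice to Bob, the latter are the replacer channels, whose output does not depend on the input. Cooney, Mosonyi and Wilde \cite{CMW}, using results of Hayashi and Tomamichel \cite{HT}, made this quantitative. When $n$ uses of $\N$ are tested against an unknown replacer channel at a fixed Type~I error, the optimal Type~II error is $2^{-nI(\N)+o(n)}$, with or without adaptivity. Here
\begin{equation}
I(\N)=\max_{\psi_{RA}}\min_{\sigma}D\big(\N(\psi_{RA})\,\|\,\psi_R\otimes\sigma\big)
\end{equation}
is the mutual information of the channel.

The same number is the entanglement-assisted classical capacity \cite{BSST}, also in the presence of quantum feedback \cite{Bowen}. By the quantum reverse Shannon theorem \cite{BDHSW,BCR}, it is moreover the number of bits per use needed to simulate the channel with free entanglement. In short,
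\begin{equation}\label{identity}
\text{Stein exponent}\;=\;\text{assisted capacity}\;=\;\text{assisted simulation cost}.
\end{equation}
These rates do not change if entanglement is replaced by general non-signalling correlations \cite{LM,FWTB}. The strong converse exponent of assisted communication is also known \cite{CMW,LY}.

A general interaction between two laboratories is a \emph{bipartite channel} $\N_{AB\to A'B'}$. Alice supplies $A$ and receives $A'$, while Bob supplies $B$ and receives $B'$. Nonlocal unitary gates are the basic examples. The role of the replacer channels is now played by the channels $\M$ that satisfy
\begin{equation}\label{ns}
\Tr_{A'}\circ\M=\M_B\circ\Tr_A\qquad\text{for some channel }\M_B:B\to B'.
\end{equation}
We call them \emph{non-signalling}, always meaning from Alice to Bob. They are also called semicausal, and they are the channels that can be implemented by a quantum message from Bob to Alice \cite{BGNP,ESW}.

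Much less is known in this setting. Bennett, Harrow, Leung and Smolin \cite{BHLS} expressed the entanglement-assisted forward capacity of a gate as the largest increase of Holevo information in one use, with ancillas of unbounded dimension. Childs, Leung and Lo \cite{CLL} extended the formula to noisy channels. The proofs of \eqref{identity}, however, do not carry over. The converse in \cite{CMW} uses the fact that the output of a replacer channel is in a product state with everything else. Simulation by rejection sampling uses the fact that Bob can hold many candidate outputs. Both facts fail when Bob has an unknown quantum input.

We show that \eqref{identity} holds for every finite-dimensional bipartite channel if the assistance is non-signalling and backward communication is free. The common value is additive and is determined by a single use of the channel. We also show that with entanglement assistance \eqref{identity} fails, by a gap proportional to the number of qubits on which the channel acts.

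Section~\ref{sec:summary} states the results and Section~\ref{sec:norms} develops the norms that we need. Hypothesis testing is treated in Section~\ref{sec:stein}, communication and simulation in Section~\ref{sec:shannon}, and the counterexample in Section~\ref{sec:gate}. All systems are finite-dimensional, and logarithms are to base two.

\section{Summary of results}\label{sec:summary}

\subsection{Quantum Stein's lemma for signalling}

Let $V:A\otimes B\to E\otimes B'$ be a Stinespring isometry of $\N$. The system $E=A'\otimes E_0$ consists of Alice's output and the environment. On operators $X:A\otimes B\to E\otimes B'$ we use the operator norm $\|X\|$ and the Haagerup norm
\begin{equation}\label{haagerup}
\|X\|_h\equiv\inf\big\{\|K\|\,\|W\|:\ X=(K\otimes I_{B'})(I_A\otimes W)\big\},
\end{equation}
where $W:B\to G\otimes B'$, $K:A\otimes G\to E$, and $G$ is any auxiliary system. In such a factorization Bob acts first and passes $G$ to Alice. For $0<\theta<1$, the complex interpolation norm between the two is
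\begin{equation}\label{interp}
\|X\|_{[\theta]}\equiv\inf_{F(\theta)=X}\ \sup_{t\in\mathbb R}\ \max\big\{\|F(it)\|,\ \|F(1+it)\|_h\big\}.
\end{equation}
Here $F$ ranges over the operator-valued functions that are bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic inside it. We define the \emph{signalling information} $\Is(\N)$ by
\begin{equation}\label{Idef}
\Is_\theta(\N)\equiv\frac2\theta\log\|V\|_{[\theta]},\qquad \Is(\N)\equiv\lim_{\theta\searrow0}\Is_\theta(\N).
\end{equation}
Section~\ref{sec:norms} shows that these quantities are well defined. The variable in the convex problem \eqref{interp} is a function, but no tensor power of $\N$ occurs.

Now let $\N$ be the null hypothesis, and let the alternative be that the channel is non-signalling. An adaptive strategy $S$ prepares a state and makes $n$ uses of the channel. Between uses it applies arbitrary joint operations to both outputs and a memory, and at the end it accepts or rejects. A parallel strategy feeds all $n$ uses at once with part of an arbitrary state. Let $p(S)$ be the acceptance probability under $\N$, so that $1-p(S)$ is the Type~I error. We consider two extreme versions of the problem.
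\begin{itemize}
\item $x=\ad$. The strategy is adaptive. The Type~II error $\beta^{\ad}(S)$ is its largest acceptance probability on $n$ independent uses of one non-signalling channel.
\item $x=\pa$. The strategy is parallel. The Type~II error $\beta^{\pa}(S)$ is its largest acceptance probability on the set $\NS_n$ of all non-signalling channels $A^nB^n\to A'^nB'^n$, however correlated.
\end{itemize}
Put $\beta^x_{n,\ep}\equiv\inf\{\beta^x(S):p(S)\ge1-\ep\}$. Clearly $\beta^{\ad}_{n,\ep}\le\beta^{\pa}_{n,\ep}$.

\begin{theorem}\label{thm:stein}
For every bipartite channel $\N$, every $\ep\in(0,1)$ and $x\in\{\ad,\pa\}$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\beta^x_{n,\ep}=\Is(\N).
\end{equation}
Moreover, $\Is(\N_1\otimes\N_2)=\Is(\N_1)+\Is(\N_2)$, and each $\Is_\theta$ is additive as well.
\end{theorem}

If $B$ is trivial, comparison with \cite[Section~4.3]{CMW} gives $\Is(\N)=I(\Tr_{A'}\circ\N)$. In general, \eqref{Idef} removes the regularization from a relative entropy. Below, the relative entropy of two channels is maximized over inputs with a reference system.

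\begin{proposition}\label{prop:relent}
We have $\Is(\N)=\lim_{n}\frac1n\inf_{\M\in\NS_n}D(\N^{\otimes n}\|\M)$. There is an algorithm that computes $\Is(\N)$ to any prescribed accuracy from a Choi matrix with algebraic entries.
\end{proposition}

The proof is in Appendix~\ref{app}. It gives no bound on the running time.

\subsection{The strong converse exponent}

Let $p^x_n(r)\equiv\sup\{p(S):\beta^x(S)\le2^{-nr}\}$. The quantities $\Is_\theta$ determine how fast this probability decays. The parameter $\theta$ plays the role of $(\alpha-1)/\alpha$ in the R\'enyi formulas of \cite{CMW}.

\begin{theorem}\label{thm:sc}
For every bipartite channel $\N$, every $r\ge0$ and $x\in\{\ad,\pa\}$,
\begin{equation}\label{scdef}
\lim_{n\to\infty}-\frac1n\log p^x_n(r)=\operatorname{sc}(r)\equiv\sup_{0<\theta<1}\theta\big(r-\Is_\theta(\N)\big).
\end{equation}
This exponent is positive exactly when $r>\Is(\N)$.
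\end{theorem}

\subsection{Non-signalling-assisted communication and simulation}

A \emph{box} is a quantum network with two steps and an internal memory \cite{CDP}. Its first step maps $A_0B_0$ to $A_1B_1$, and its second maps $A_2B_2$ to $A_3B_3$. Alice holds the $A$ ports and Bob the $B$ ports. Inserting a channel $A_1B_1\to A_2B_2$ between the steps produces a channel $A_0B_0\to A_3B_3$. The box is \emph{non-signalling} if Bob sees the same local network whatever Alice does with her ports. For its Choi matrix $\Pi$, this means that
\begin{equation}\label{box}
\Tr_{A_3}\Pi=\Pi'\otimes I_{A_2},\qquad \Tr_{A_1}\Pi'=\Pi_B\otimes I_{A_0}
\end{equation}
for some $\Pi'$ and some $\Pi_B$ on Bob's ports. Signalling from Bob to Alice is allowed, so feedback is free.

Our converses cover a wider class. A \emph{protocol} is a causally ordered network with any number of slots. We call it \emph{admissible} if it produces a non-signalling channel whenever every slot holds a non-signalling channel. Non-signalling boxes are admissible: after discarding $A_3$, apply the first identity in \eqref{box}, then \eqref{ns}, then the second identity. Adaptive protocols built from local operations, entanglement and quantum feedback are also admissible, because \eqref{ns} is preserved by composition and tensor products.

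\begin{theorem}\label{thm:shannon}
Let $\N$ be a bipartite channel and let $R>0$.
\begin{enumerate}
\item \emph{Communication.} Suppose Alice sends one of $\lceil2^{nR}\rceil$ equiprobable messages with $n$ uses of $\N$. If $R<\Is(\N)$, non-signalling boxes achieve success probability tending to one. Every admissible protocol has success probability at most $2^{-n\operatorname{sc}(R)}$, and non-signalling boxes attain this exponent.
\item \emph{Simulation.} If $R>\Is(\N)$, non-signalling boxes and at most $nR$ forward bits implement $\N^{\otimes n}$ with diamond-norm error exponentially small in $n$. If $R<\Is(\N)$, the channels $\widetilde\N_n$ implemented by any admissible protocols with at most $nR$ forward bits satisfy $\frac12\|\widetilde\N_n-\N^{\otimes n}\|_\diamond\to1$.
\end{enumerate}
\end{theorem}

With this assistance, a block of $n$ uses of any bipartite channel is thus asymptotically equivalent to $n\Is(\N)$ noiseless forward bits.

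\subsection{Entanglement and quantum feedback do not suffice}

Let $C_F(\N)$ be the forward classical capacity with unlimited entanglement and noiseless quantum feedback. Let $S_E(\N)$ be the infimum of the forward bit rates at which $\N^{\otimes n}$ can be simulated with vanishing error, using the same free resources and any number of rounds. Theorem~\ref{thm:shannon} gives
\begin{equation}
C_F(\N)\le\Is(\N)\le S_E(\N).
\end{equation}
For point-to-point channels both inequalities are equalities.

Let $q$ be a prime power. The projective plane over $\mathbb F_q$ has $d=q^2+q+1$ points and $d$ lines. Label Alice's basis by the points $x$ and Bob's basis by the lines $y$, and define
\begin{equation}
U_{q,t}\,|x,y\rangle\equiv\begin{cases}e^{it}|x,y\rangle&\text{if $x$ lies on $y$},\\ |x,y\rangle&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:gate}
For every prime power $q$,
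\begin{equation}\label{gap}
C_F(U_{q,\pi})<15,\qquad
\Is(U_{q,\pi})=2\log\frac{q^2-q-1+2\sqrt q\,(d-1)}{d}>\frac12\log d.
\end{equation}
For every integer $k\ge1$, we have $C_F(U_{q,\pi/k})<44/k$ and $\Is(U_{q,\pi/k})>(\log d)/(2k)$. The same statements hold with Alice and Bob exchanged.
\end{theorem}

The entanglement-assisted reverse Shannon theorem is therefore false for bipartite channels, even for diagonal unitaries. Teleportation simulates any gate on two $d$-dimensional systems with $2\log d$ forward bits, so the gap has the largest possible order. Taking $k\approx\sqrt{\log d}$ gives gates whose capacity with entanglement and feedback tends to zero while their non-signalling-assisted capacity tends to infinity.

\section{Interpolation norms}\label{sec:norms}

We write $\Phi\le\Psi$ if $\Psi-\Phi$ is completely positive, and $J(\Phi)=\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$ for the Choi matrix. For $X:A\otimes B\to E\otimes B'$, put
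\[
\Phi_X\equiv\Tr_{E_0}X(\cdot)X^*,\qquad \Psi_X\equiv\Tr_EX(\cdot)X^*.
\]
Thus $\Phi_V=\N$, and $\Psi_V$ is Bob's marginal channel. We use the Radon--Nikodym property
\begin{equation}\label{RN}
\Tr_EX(\cdot)X^*\le\Tr_GY(\cdot)Y^*\quad\Longleftrightarrow\quad X=(K\otimes I_{B'})Y\text{ for a contraction }K:G\to E.
\end{equation}
To see it, reshape $X$ and $Y$ into matrices $x,y$ whose columns are indexed by $E$ and $G$. The left side says $xx^*\le yy^*$, which holds exactly when $x=yk$ for a contraction $k$.

The expression \eqref{haagerup} is a norm \cite[Chapter~5]{Pisier}, and clearly $\|X\|\le\|X\|_h$.

\begin{lemma}\label{lem:dom}
For $\lambda>0$ the following are equivalent:
\begin{enumerate}
\item $\|X\|_h^2\le\lambda$;
\item $\Phi_X\le\lambda\M$ for a non-signalling channel $\M$;
\item $\Psi_X\le\lambda\,\M_B\circ\Tr_A$ for a channel $\M_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
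Suppose $X=\sqrt\lambda\,(K\otimes I)(I\otimes W)$ with contractions $K,W$. Choose channels $\mathcal W\ge W(\cdot)W^*$ and $\mathcal K\ge\Tr_{E_0}K(\cdot)K^*$. Then $\M=(\mathcal K\otimes\id)\circ(\id\otimes\mathcal W)$ is non-signalling and $\Phi_X\le\lambda\M$. Since $\NS_1$ is compact, this proves $1\Rightarrow2$. Tracing out $A'$ gives $2\Rightarrow3$. For $3\Rightarrow1$, apply \eqref{RN} to $Y=\sqrt\lambda\,I_A\otimes W$, where $W$ is a Stinespring isometry of $\M_B$.
\end{proof}

A \emph{test} is an operator $\tau$ on $ABB'$ such that $0\le\tau\le\psi_{AB}\otimes I_{B'}$ for some state $\psi$. Each test is realized by a one-use strategy that discards $A'$ and accepts a channel with marginal $\Psi$ with probability $\Tr\tau J(\Psi)$ \cite{CDP}. We write $p(\tau)=\Tr\tau J(\Psi_V)$. For any $\tau\ge0$, put
\begin{equation}\label{beta}
\beta(\tau)\equiv\max_{\M_B}\Tr\tau\big(I_A\otimes J(\M_B)\big)=\min\big\{\Tr\sigma:\ \Tr_A\tau\le\sigma_B\otimes I_{B'}\big\}.
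\end{equation}
The equality is the semidefinite duality for the conditional min-entropy \cite{KRS}. The second expression shows that
\begin{equation}\label{betamult}
\beta(\tau_1\otimes\tau_2)\le\beta(\tau_1)\beta(\tau_2),
\end{equation}
although the maximum on the left includes correlated channels. A test on $n$ copies is a parallel strategy with $\beta^{\pa}=\beta(\tau)$.

We need three standard facts about complex interpolation of two norms on a finite-dimensional space \cite[Sections~4.1, 4.5 and 4.6]{BL}. The dual of the interpolated norm is the interpolation of the dual norms. The basic interpolation inequality and the reiteration theorem give, respectively,
\begin{equation}\label{logconvex}
\|X\|_{[\theta]}\le\|X\|^{1-\theta}\|X\|_h^\theta,\qquad
\|X\|_{[s\theta]}\le\|X\|^{1-s}\|X\|_{[\theta]}^s\quad(0<s<1).
\end{equation}
The three-lines theorem also gives $\|X\|_{[\theta]}\ge\|X\|$. Since $\|V\|=1$, it follows that $\Is_\theta(\N)$ is nonnegative and nondecreasing in $\theta$. Hence
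\begin{equation}\label{inf}
\Is(\N)=\inf_{0<\theta<1}\Is_\theta(\N).
\end{equation}
Multiplication by a contraction on $E$ increases neither endpoint norm. So by \eqref{RN}, $\Is_\theta(\N)$ depends only on $\Psi_V$ and not on the dilation.

\begin{lemma}\label{lem:mult}
$\|X_1\otimes X_2\|_{[\theta]}=\|X_1\|_{[\theta]}\,\|X_2\|_{[\theta]}$.
\end{lemma}

\begin{proof}
Both endpoint norms are submultiplicative under tensor products. Taking $F=F_1\otimes F_2$ in \eqref{interp} gives ``$\le$''.

We claim that both dual norms are submultiplicative as well. The dual of the operator norm is the trace norm, for which this is clear. For a functional $\ell(X)=\Tr Z^*X$, Lemma~\ref{lem:dom} and the reshaping used for \eqref{RN} give
\[
\|\ell\|_h^*=\max_{\M_B}\big\|J(\Psi_Z)^{1/2}\,(I_A\otimes J(\M_B))^{1/2}\big\|_1.
\]
For positive $S,T$ one has $\|S^{1/2}T^{1/2}\|_1=\inf_{P>0}\frac12(\Tr SP^{-1}+\Tr TP)$ \cite[Section~3.2]{Watrous}. This objective is convex in $P$ and affine in $\M_B$, and the channels form a compact convex set. Sion's minimax theorem, followed by optimization over the scale of $P$, yields
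\[
(\|\ell\|_h^*)^2=\inf_{P>0}\ \beta(P)\,\Tr J(\Psi_Z)P^{-1}.
\]
Restricting to $P=P_1\otimes P_2$ and using \eqref{betamult} proves the claim.

By duality and the first paragraph of the proof, the dual of $\|\cdot\|_{[\theta]}$ is then submultiplicative. Choose $\ell_i$ of dual norm one with $\ell_i(X_i)=\|X_i\|_{[\theta]}$. Evaluating $\ell_1\otimes\ell_2$ on $X_1\otimes X_2$ gives ``$\ge$''.
\end{proof}

This proves the additivity statements of Theorem~\ref{thm:stein}. The next lemma says that, unless a good test exists, $V^{\otimes n}$ can be approximated by an operator of small Haagerup norm. Define
\begin{equation}
E_n(\lambda)\equiv\max_\tau\big\{p(\tau)-\lambda\beta(\tau)\big\}\in[0,1],
\end{equation}
where $\tau$ ranges over tests on $n$ copies.

\begin{lemma}\label{lem:approx}
For every $n$ and $\lambda>0$ there is an $X$ with $\|X\|_h^2\le\lambda$ and $\|V^{\otimes n}-X\|^2\le E_n(\lambda)$.
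\end{lemma}

\begin{proof}
The tests form a compact convex set. By the minimax theorem, there is a channel $\M_B:B^n\to B'^n$ with
\[
E_n(\lambda)=\max_\tau\Tr\tau\Delta,\qquad \Delta=J(\Psi_V^{\otimes n})-\lambda\,I_{A^n}\otimes J(\M_B).
\]
This semidefinite program is strictly feasible. Its dual is $\min\{\|\Tr_{B'^n}Y\|:Y\ge0,\ Y\ge\Delta\}$. An optimal $Y$ is the Choi matrix of a completely positive map $\mathcal Y$ with a Stinespring operator $W_0$ such that $\|W_0\|^2=E_n(\lambda)$, and
\[
\Psi_V^{\otimes n}\le\lambda\,\M_B\circ\Tr_{A^n}+\mathcal Y.
\]
Let $W$ be a Stinespring isometry of $\M_B$. Apply \eqref{RN}, taking the direct sum of the two environments on the right. We obtain contractions $K_1,K_0$ with
\[
V^{\otimes n}=\sqrt\lambda\,(K_1\otimes I)(I\otimes W)+(K_0\otimes I)W_0.
\]
Take $X$ to be the first summand.
\end{proof}

\section{Testing for signalling}\label{sec:stein}

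From now on we omit the argument $\N$ when it is clear.

\subsection{Quantum Stein's lemma}

We begin with a converse for adaptive strategies.

\begin{lemma}\label{lem:converse}
Every adaptive strategy $S$ with $n$ uses satisfies, for $0<\theta<1$,
\begin{equation}
p(S)\le\beta^{\ad}(S)^\theta\,2^{n\theta\Is_\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Purify the initial state and dilate the intermediate operations of $S$. Put an operator $X$ in each of the $n$ slots, keeping the environments aside. At the end, apply the square root of the accepting effect. The resulting vector $a(X)$ is a homogeneous polynomial of degree $n$ in the entries of $X$, and $\|a(X)\|\le\|X\|^n$.

The number $\|a(X)\|^2$ is the acceptance weight of $S$ with $\Phi_X$ in each slot. This weight is monotone in each slot for the completely positive order. So Lemma~\ref{lem:dom} gives $\|a(X)\|^2\le\|X\|_h^{2n}\beta^{\ad}(S)$.

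Let $F$ be feasible in \eqref{interp} for $V$, with objective value $c$. The bounded holomorphic function $a(F(z))$ has norm at most $c^n$ on the left edge of the strip, and at most $c^n\beta^{\ad}(S)^{1/2}$ on the right edge. By the three-lines theorem,
\[
p(S)=\|a(V)\|^2\le c^{2n}\beta^{\ad}(S)^\theta.
\]
Now take the infimum over $F$.
\end{proof}

A test with $p(\tau)>2^{nr}\beta(\tau)$ has $\beta(\tau)<2^{-nr}$. Lemma~\ref{lem:converse} thus implies $E_n(2^{nr})\le2^{-n\operatorname{sc}(r)}$. By \eqref{inf}, $\operatorname{sc}(r)>0$ exactly when $r>\Is$. For each $r'>\Is$, Lemma~\ref{lem:approx} therefore provides $c>0$ and operators $X_n'$ with
\begin{equation}\label{smooth}
\|X_n'\|_h\le2^{nr'/2},\qquad \|V^{\otimes n}-X_n'\|\le2^{-cn}.
\end{equation}

\begin{lemma}\label{lem:direct}
If $r<\Is$, then $E_n(2^{nr})\to1$. In particular, there are tests $\tau_n$ with $p(\tau_n)\to1$ and $\beta(\tau_n)\le2^{-nr}$.
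\end{lemma}

\begin{proof}
Suppose that $E_n(2^{nr})\le\eta^2$ for some $\eta\in(0,1)$ and infinitely many $n$. For these $n$, Lemma~\ref{lem:approx} gives $X_n$ with $\|X_n\|_h\le2^{nr/2}$ and $\|V^{\otimes n}-X_n\|\le\eta$. Fix $r'>\Is$, take $X_n'$ from \eqref{smooth}, and write
\[
V^{\otimes n}=X_n+(X_n'-X_n)+(V^{\otimes n}-X_n').
\]
The three terms have operator norms at most $2$, $\eta+2^{-cn}$ and $2^{-cn}$. Their Haagerup norms are at most $2^{nr/2}$, $2^{1+nr'/2}$ and $2^{Ln}$, for a constant $L$.

Fix $s>0$ and set $\theta=2s/n$. Lemma~\ref{lem:mult}, \eqref{inf} and \eqref{logconvex} give, for large $n$,
\[
2^{s\Is}\le\|V^{\otimes n}\|_{[\theta]}\le2\cdot2^{sr}+(\eta+2^{-cn})^{1-\theta}\,2^{\theta+sr'}+2^{-cn(1-\theta)+2sL}.
\]
Let $n\to\infty$ along the subsequence, and then let $r'\searrow\Is$. We find $(1-\eta)2^{s\Is}\le2\cdot2^{sr}$ for every $s>0$. This contradicts $r<\Is$.
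\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Lemma~\ref{lem:direct} gives $\liminf_n-\frac1n\log\beta^{\pa}_{n,\ep}\ge\Is$. Lemma~\ref{lem:converse} gives
\[
-\frac1n\log\beta^{\ad}_{n,\ep}\le\Is_\theta+\frac1{n\theta}\log\frac1{1-\ep}.
\]
Let $n\to\infty$, then $\theta\searrow0$, and use $\beta^{\ad}_{n,\ep}\le\beta^{\pa}_{n,\ep}$.
\end{proof}

\subsection{The strong converse exponent}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $p_n(r)$ be the largest $p(\tau)$ among tests on $n$ copies with $\beta(\tau)\le2^{-nr}$. Lemma~\ref{lem:converse} shows that
\[
p_n(r)\le p_n^{\pa}(r)\le p_n^{\ad}(r)\le2^{-n\operatorname{sc}(r)}.
\]
By \eqref{betamult}, $p_n(r)$ is supermultiplicative in $n$. Hence $e(r)\equiv\lim_n-\frac1n\log p_n(r)$ exists, and $p_n(r)\le2^{-ne(r)}$ for all $n$. It remains to prove $e(r)\le\operatorname{sc}(r)$.

We have $e(0)=0$. Scaling a test by $2^{-n\delta}$ shows that $e(r)\le e(r+\delta)\le e(r)+\delta$ for $\delta\ge0$. Products of two tests show that $e$ is midpoint convex. So $e$ is convex with slopes in $[0,1]$, and
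\begin{equation}\label{legendre}
e(r)=\sup_{0\le\theta\le1}\{\theta r-e^*(\theta)\},\qquad e^*(\theta)\equiv\sup_{r\ge0}\{\theta r-e(r)\}.
\end{equation}
Lemma~\ref{lem:dom} gives $p(\tau)\le\|V\|_h^{2n}\beta(\tau)$, so $0\le e^*\le2\log\|V\|_h$ on $[0,1]$. Being convex and lower semicontinuous, $e^*$ is continuous there. We may thus restrict \eqref{legendre} to $0<\theta<1$, and it suffices to show that $e^*(\theta)\ge\theta\Is_\theta$.

Fix $\theta$ and $n$, and put $C=2^{ne^*(\theta)/2}\ge1$. Every test satisfies $p(\tau)\le C^2\beta(\tau)^\theta$. If $p(\tau)>\lambda\beta(\tau)$, it follows that $p(\tau)^{1-\theta}\le C^2\lambda^{-\theta}$. Hence
\[
E_n(\lambda)^{1-\theta}\le C^2\lambda^{-\theta}.
\]
Let $m=1+\lceil n\log\|V\|_h\rceil$. For $0\le j<m$, take $Y_j$ from Lemma~\ref{lem:approx} with $\lambda=4^j$, and put $Y_m=V^{\otimes n}$. Then, for all $j\le m$,
\[
\|Y_j\|_h\le2^j,\qquad \|V^{\otimes n}-Y_j\|^{1-\theta}\le C\,2^{-j\theta}.
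\]
By \eqref{logconvex}, $\|Y_0\|_{[\theta]}\le1$ and
\[
\|Y_j-Y_{j-1}\|_{[\theta]}\le2C\,2^{-(j-1)\theta}\cdot2^{(j+1)\theta}\le8C.
\]
Summing over $j$ and using Lemma~\ref{lem:mult} gives $\|V\|_{[\theta]}^n\le(1+8m)C$. Since $m=O(n)$, letting $n\to\infty$ yields $\theta\Is_\theta\le e^*(\theta)$.
\end{proof}

\subsection{Related results}

For two fixed channels, the strong converse to Stein's lemma was recently proved in \cite{GJL,WY,SS}, and \cite{SS} also proves that the exponent is computable. Lemmas~\ref{lem:approx} and~\ref{lem:direct} adapt ideas from this line of work, namely the approximation of Stinespring operators and the amplification of a weak bound \cite{Gour,WY}. The underlying rate-improvement argument goes back to Hayashi and Yamasaki \cite{HY}. What we add is the exact multiplicativity in Lemma~\ref{lem:mult}. It removes the regularization, and it makes the adaptive converse meet the parallel direct part against correlated alternatives.

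For a fixed input state, testing against all operations on Bob's side is closely related to the recovery problem of \cite{CHM}. The dual estimate in Lemma~\ref{lem:mult} is a form of the multiplicativity of the fidelity of recovery \cite{BT}. It also reflects the self-duality of the Haagerup norm, which was used for rank-one quantum games in \cite{CJPP}. Conditions such as \eqref{betamult} are central to the results on sets of states in \cite{FFF}.

\begin{remark}
Suppose that Bob's input is classical, so that his marginal channel is $\sum_y\N_y(\langle y|\cdot|y\rangle)$ for channels $\N_y:A\to B'$. It has the dilation $\sum_y|y\rangle\otimes V_y\otimes\langle y|$, with $|y\rangle$ in $E$. On such direct sums both endpoint norms are maxima over $y$, and extracting a summand is contractive for both. Hence $\Is(\N)=\max_yI(\N_y)=C_F(\N)$. The gap in Theorem~\ref{thm:gate} therefore requires a quantum input at the receiver.
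\end{remark}

\section{Non-signalling-assisted communication and simulation}\label{sec:shannon}

We now prove Theorem~\ref{thm:shannon}. The two boxes below are modelled on the point-to-point constructions of \cite{Matthews,DW,FWTB}. Exact one-shot simulation of bipartite channels, with non-signalling assistance and free backward communication, is characterized in \cite[Theorem~6.1]{RCMI}.

\subsection{Communication}

Let $M=\lceil2^{nR}\rceil\ge2$. An admissible code defines a strategy: choose a uniform message, run the code, and accept if Bob decodes correctly. On a non-signalling channel this strategy accepts with probability $1/M$. Lemma~\ref{lem:converse} then bounds the success probability by $2^{-n\operatorname{sc}(R)}$.

Conversely, let $\tau\le\psi\otimes I$ be a test on $n$ copies with $\beta(\tau)\le\eta/M$, where $0<\eta<1$. We suppress $n$ in the system labels. By \eqref{beta} there is a state $\sigma_B$ with $\Tr_A\tau\le(\eta/M)\,\sigma_B\otimes I$. It need not equal $\psi_B$, so we first adjust the input. Fix a state $\pi_A$ and define
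\begin{align*}
c&=(1-1/M)(1-\eta),& \varphi_B&=(1-\eta)\psi_B+\eta\sigma_B,\\
\psi'&=c\psi+\pi_A\otimes(\varphi_B-c\psi_B),& \tau'&=c\tau+\pi_A\otimes\big(M^{-1}\varphi_B\otimes I-c\Tr_A\tau\big).
\end{align*}
We have $c\Tr_A\tau\le M^{-1}\varphi_B\otimes I$ and $\varphi_B-c\psi_B\ge\varphi_B/M$. Thus $\psi'$ is a state and $0\le\tau'\le\psi'\otimes I$. Moreover,
\begin{equation}\label{flat}
\Tr_A\tau'=\frac1M\,\varphi_B\otimes I=\Tr_A\frac{\psi'\otimes I-\tau'}{M-1}.
\end{equation}

The box stores Alice's message and runs the test $\tau'$, discarding $A'$. If the test accepts, the box gives Bob the message. Otherwise it gives him one of the other $M-1$ messages, chosen uniformly. The first condition in \eqref{box} holds because $A'$ is discarded, and the second is \eqref{flat}. The success probability is at least $c\,p(\tau)$.

If $R<r<\Is$, use the tests of Lemma~\ref{lem:direct} with $\eta=M2^{-nr}\to0$. The success probability then tends to one. For arbitrary $R$, take $\eta=1/2$ and $r>R$. For large $n$ the success probability is at least $p_n(r)/4$, whose exponent is $\operatorname{sc}(r)$. Letting $r\searrow R$ completes part~1.

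\subsection{Simulation}

Let $\Is<r'<R$, take $X_n'$ from \eqref{smooth}, and write $\delta$ for the exponentially small bound on its distance from $V^{\otimes n}$. The operator $X=X_n'/(1+\delta)$ is a contraction with $\|V^{\otimes n}-X\|\le2\delta$. Fix states $\omega_{A'},\omega_{B'}$ and define the channel
\[
\widetilde\N(\rho)=\Phi_X(\rho)+\Tr[(I-X^*X)\rho]\ \omega_{A'}\otimes\omega_{B'}.
\]
Both $\|\Phi_X-\N^{\otimes n}\|_\diamond$ and $\|I-X^*X\|$ are at most $4\delta$. Hence $\|\widetilde\N-\N^{\otimes n}\|_\diamond\le8\delta$.

The added term is dominated by a replacer channel. So by Lemma~\ref{lem:dom} there is a channel $\M_B$ with
\[
\Tr_{A'}\circ\widetilde\N\le L\,\M_B\circ\Tr_A,\qquad L=\lceil2^{nr'}\rceil+1.
\]
It follows that $\mathcal G=(L\,\M_B\circ\Tr_A-\Tr_{A'}\circ\widetilde\N)/(L-1)$ is a channel.

In its first step, the box stores both inputs and gives Alice a uniform number $j\in\{1,\dots,L\}$. In its second step, it reads a number $j'$ from Bob. If $j'=j$, it applies $\widetilde\N$ to the stored inputs. Otherwise it applies $\omega_{A'}\otimes\mathcal G$. When Alice's outputs are discarded, Bob sees the channel
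\[
\frac1L\Tr_{A'}\circ\widetilde\N+\Big(1-\frac1L\Big)\mathcal G=\M_B\circ\Tr_A
\]
for every $j'$. So the box is non-signalling. If Alice sends $j$ to Bob, it implements $\widetilde\N$, and $\log L\le nR$ for large $n$.

For the converse, a noiseless classical channel with $L$ letters is dominated by $L$ times the replacer channel with uniform output. Apply this to every forward message of an admissible protocol. The implemented channel then satisfies $\widetilde\N_n\le2^{nR}\M$ for some $\M\in\NS_n$. If $R<r<\Is$, the tests of Lemma~\ref{lem:direct} give
\[
\tfrac12\|\widetilde\N_n-\N^{\otimes n}\|_\diamond\ge p(\tau_n)-2^{nR}\beta(\tau_n)\longrightarrow1.
\]
This completes the proof of Theorem~\ref{thm:shannon}.

\section{Failure of the reverse Shannon theorem with entanglement}\label{sec:gate}

Large gaps between different capacities of a gate were found by Harrow and Shor \cite{HS} and by Harrow and Leung \cite{HL}. Their upper bounds come from simulation protocols, so they cannot separate a capacity from the corresponding simulation cost. We use instead an estimate from the theory of noncommutative $\Lambda(p)$ sets \cite{Harcharras}: a pattern without four-cycles is a completely bounded Schur multiplier on the Schatten class $S_4$. The lower bound on $\Is$ is a form of the factorization-norm method in communication complexity \cite{LS}.

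Let $\Gamma$ be the incidence matrix of the plane, so that $\Gamma_{xy}=1$ if $x$ lies on $y$ and $\Gamma_{xy}=0$ otherwise.

\subsection{The capacity with entanglement and feedback}

\begin{lemma}\label{lem:entropy}
Let $\kappa=1+2^{1/4}|e^{it}-1|$. For any joint state and any ancillas, $U_{q,t}$ changes the von Neumann entropy of Bob's laboratory by at most $4\log\kappa$.
\end{lemma}

\begin{proof}
Give a purifying system to Alice. Write the pure state as a matrix $a$, with rows indexed by Alice's systems and columns by Bob's. It has blocks $a_{xy}$, and its squared singular values form the spectrum of Bob's state. The gate acts as the linear map
\[
T(a)=a+(e^{it}-1)b,\qquad b_{xy}=\Gamma_{xy}a_{xy}.
\]
For an arbitrary matrix $a$, expand the Schatten $4$-norm of $b$:
\[
\|b\|_4^4=\sum_{x,x',y,y'}\Tr b_{xy}b_{x'y}^*b_{x'y'}b_{xy'}^*.
\]
Two distinct points lie on only one common line. So a term vanishes unless $x=x'$ or $y=y'$. The terms satisfying both equalities are nonnegative. Counting them twice gives
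\[
\|b\|_4^4\le\sum_x\Tr\big((bb^*)_{xx}\big)^2+\sum_y\Tr\big((b^*b)_{yy}\big)^2.
\]
We have $0\le(bb^*)_{xx}\le(aa^*)_{xx}$ and $0\le(b^*b)_{yy}\le(a^*a)_{yy}$. Deleting off-diagonal blocks does not increase the Hilbert--Schmidt norm. Each of the two sums is therefore at most $\|a\|_4^4$, and $\|T(a)\|_4\le\kappa\|a\|_4$.

The map $T$ also preserves $\|\cdot\|_2$. The Riesz--Thorin theorem for Schatten classes gives
\[
\|T(a)\|_p\le\kappa^s\|a\|_p,\qquad \frac1p=\frac12-\frac s4,\quad 0<s<1.
\]
If $\|a\|_2=1$, then $\log\|a\|_p=-\frac s4H_{p/2}(a^*a)$, where $H_\alpha$ is the R\'enyi entropy. Thus $H_{p/2}$ of Bob's state decreases by at most $4\log\kappa$. Letting $s\searrow0$ bounds the decrease of the von Neumann entropy. The same argument for the inverse gate $U_{q,-t}$ bounds the increase.
\end{proof}

Consider a code with $M$ messages, entanglement and quantum feedback. At any stage, let $\rho_m$ be the state of Bob's laboratory given message $m$, and let
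\[
\chi=H\Big(\frac1M\sum_m\rho_m\Big)-\frac1M\sum_mH(\rho_m).
\]
Initially $\chi=0$. Alice's operations leave $\chi$ unchanged. Bob's operations, including sending a system to Alice, cannot increase it. By Lemma~\ref{lem:entropy}, applied to the average state and to the state for each message, one use of the gate increases it by at most $8\log\kappa$.

For error probability $\ep$, the Holevo and Fano inequalities give $(1-\ep)\log M\le8n\log\kappa+1$. Hence
\begin{equation}\label{CF}
C_F(U_{q,t})\le8\log\big(1+2^{1/4}|e^{it}-1|\big).
\end{equation}
At $t=\pi$ this is $8\log(1+2^{5/4})<15$. At $t=\pi/k$ it is at most $8\cdot2^{1/4}\pi/(k\ln2)<44/k$.

\subsection{The signalling information}

Write $U=U_{q,\pi}$, and let $u_{xy}=1-2\Gamma_{xy}$ be its matrix of phases. Let $P$ be the projection whose entries all equal $1/d$. Each row and column of $\Gamma$ has $q+1$ ones, and $\Gamma\Gamma^T=\Gamma^T\Gamma=qI+dP$. So $Q=(\Gamma-(q+1)P)/\sqrt q$ satisfies $QQ^T=Q^TQ=I-P$. The polar decomposition of $u$ is therefore
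\[
u=O|u|=|u|O,\qquad O=P-Q,\qquad |u|=(q^2-q-1)P+2\sqrt q\,(I-P).
\]
The matrix $O$ is orthogonal, and all diagonal entries of $|u|$ equal
\[
\gamma=\frac{q^2-q-1+2\sqrt q\,(d-1)}d.
\]

From $u=|u|^{1/2}O|u|^{1/2}$ we obtain vectors with $u_{xy}=\langle k_x|w_y\rangle$ and $\|k_x\|^2=\|w_y\|^2=\gamma$. Use $K=\sum_x|x\rangle\langle x|\otimes\langle k_x|$ and $W=\sum_y|w_y\rangle\otimes|y\rangle\langle y|$ in \eqref{haagerup}. This gives $\|U\|_h\le\gamma$, and so $\|U\|_{[\theta]}\le\gamma^\theta$.

For the reverse inequality, note that $O_{xy}=(1-q^{3/2})/d<0$ on incident pairs and $O_{xy}>0$ on all other pairs. Thus $O$ has the sign pattern $u$, and
\[
\sum_{x,y}|O_{xy}|=\sum_{x,y}O_{xy}u_{xy}=\Tr|u|=d\gamma.
\]
The functional
\[
\ell(X)=\frac1{d\gamma}\sum_{x,y}O_{xy}\langle x,y|X|x,y\rangle
\]
consequently satisfies $\ell(U)=1$ and $|\ell(X)|\le\|X\|$.

If $X=(K\otimes I)(I\otimes W)$, then $\langle x,y|X|x,y\rangle=\langle k_x'|w_y'\rangle$ for vectors with $\|k_x'\|\le\|K\|$ and $\|w_y'\|\le\|W\|$. Since $\|O\|=1$, the Cauchy--Schwarz inequality bounds $|\sum_{x,y}O_{xy}\langle k_x'|w_y'\rangle|$ by $d\|K\|\|W\|$. So $|\ell(X)|\le\|X\|_h/\gamma$. The three-lines theorem, applied to $\ell(F(z))$, now gives $1\le\gamma^{-\theta}\|U\|_{[\theta]}$. We conclude that
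\[
\Is_\theta(U)=\Is(U)=2\log\gamma\qquad(0<\theta<1).
\]
For $q\ge3$ we have $q^2-q-1>2\sqrt q$, so $\gamma^2>4q$. For $q=2$ we have $\gamma^2>6$. In both cases $\gamma^2>q+1>\sqrt d$, which proves \eqref{gap}.

Both endpoint norms are submultiplicative under composition of operators on $A\otimes B$. For the Haagerup norm, compose the two $K$'s and the two $W$'s. Replacing $F$ by $F^k$ in \eqref{interp} thus gives $\|U\|_{[\theta]}\le\|U_{q,\pi/k}\|_{[\theta]}^k$, and so $\Is(U_{q,\pi/k})\ge\Is(U)/k$. All the arguments of this section apply equally to $\Gamma^T$, which exchanges the parties. Together with \eqref{CF}, this proves Theorem~\ref{thm:gate}.

\section{Conclusion}

For a finite-dimensional bipartite channel, the rate at which signalling can be detected is an additive quantity determined by one use. With non-signalling assistance and free backward communication, it is both the capacity and the block simulation cost. With entanglement and quantum feedback, the capacity can stay bounded while this quantity grows like the logarithm of the dimension.

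Three questions remain open here. We do not know whether the entanglement-assisted simulation cost $S_E$ can exceed $\Is$. We have charged only for forward communication, and it would be interesting to know whether the optimal forward and backward simulation rates can be attained simultaneously. Finally, we have not determined the error exponents at rates below $\Is$.

\appendix

\section{Relative entropy and computability}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:relent}]
Data processing gives $D(\N^{\otimes n}\|\M)\ge-p(\tau)\log\beta(\tau)-1$ for every test $\tau$ with $\beta(\tau)>0$ and every $\M\in\NS_n$. By Lemma~\ref{lem:direct}, the lower limit in the proposition is at least $\Is$.

For the upper limit, take $r'>\Is$ and $X_n'$ from \eqref{smooth}. Put $Y=V^{\otimes n}-X_n'$ and $\Lambda=\|V\|_h^{2n}$. Lemma~\ref{lem:dom} gives $\M_1,\M_2\in\NS_n$ with
\[
\N^{\otimes n}\le2\Phi_{X_n'}+2\Phi_Y\le2^{nr'+1}\M_1+2\Phi_Y,\qquad \N^{\otimes n}\le\Lambda\M_2.
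\]
Let $\rho$ and $\sigma$ be the outputs of $\N^{\otimes n}$ and $(\M_1+\M_2)/2$ on a common input. Then $\Tr(\rho-s\sigma)_+$ is at most $2^{1-2cn}$ for $s\ge2^{nr'+2}$, and it vanishes for $s\ge2\Lambda$. Frenkel's formula \cite{Frenkel}, in the form given in \cite{HiT}, reads
\[
D(\rho\|\sigma)=\log e\int_1^\infty\Big(\frac{\Tr(\rho-s\sigma)_+}{s}+\frac{\Tr(\sigma-s\rho)_+}{s^2}\Big)\,ds.
\]
It gives $D(\rho\|\sigma)\le nr'+2+2^{1-2cn}\log(2\Lambda)+\log e$ for every input. This proves the first assertion.

For the second, we enumerate lower and upper bounds that approach $\Is$, and stop when they are close enough. We may choose $V$ with algebraic entries. The quantities $E_n(\lambda)$ and, by Lemma~\ref{lem:dom}, $\|X\|_h^2$ are values of semidefinite programs. On algebraic data they can be computed by quantifier elimination.

Suppose that $E_n(\lambda)>1-\ep$, with rational $\lambda\ge1$ and $\ep\in(0,1)$. Then some test has $p(\tau)>1-\ep$ and $\beta(\tau)\le1/\lambda$. Run it on $k$ blocks, and accept if at least $(1-\ep)k$ runs accept. The Type~I error tends to zero as $k\to\infty$. By \eqref{betamult} and a union bound over sets of blocks, the Type~II error is at most $2^k\lambda^{-(1-\ep)k}$. Theorem~\ref{thm:stein} gives
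\[
\Is\ge\frac{(1-\ep)\log\lambda-1}{n}.
\]
By Lemma~\ref{lem:direct}, these bounds, together with $\Is\ge0$, have supremum $\Is$.

For any decomposition $V^{\otimes n}=X+Y$ and any $\theta\in(0,1)$, Lemma~\ref{lem:mult} and \eqref{logconvex} give
\[
\Is\le\frac2{n\theta}\log\big(\|X\|^{1-\theta}\|X\|_h^\theta+\|Y\|^{1-\theta}\|Y\|_h^\theta\big).
\]
Take $X=X_n'$ from \eqref{smooth}. For a sufficiently small fixed rational $\theta$, the second summand tends to zero, and the bound has upper limit at most $r'$. By continuity, the infimum of these bounds over $n$, rational $\theta$ and matrices $X$ with entries in $\mathbb Q+i\mathbb Q$ is $\Is$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BGNP} D.~Beckman, D.~Gottesman, M.~A.~Nielsen and J.~Preskill, Causal and localizable quantum operations, \emph{Phys. Rev. A} 64, 052309 (2001).

\bibitem{BDHSW} C.~H.~Bennett, I.~Devetak, A.~W.~Harrow, P.~W.~Shor and A.~Winter, The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels, \emph{IEEE Trans. Inf. Theory} 60, 2926 (2014).

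\bibitem{BHLS} C.~H.~Bennett, A.~W.~Harrow, D.~W.~Leung and J.~A.~Smolin, On the capacities of bipartite Hamiltonians and unitary gates, \emph{IEEE Trans. Inf. Theory} 49, 1895 (2003).

\bibitem{BSST} C.~H.~Bennett, P.~W.~Shor, J.~A.~Smolin and A.~V.~Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, \emph{IEEE Trans. Inf. Theory} 48, 2637 (2002).

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}, Springer (1976).

\bibitem{BCR} M.~Berta, M.~Christandl and R.~Renner, The quantum reverse Shannon theorem based on one-shot information theory, \emph{Commun. Math. Phys.} 306, 579 (2011).

\bibitem{BT} M.~Berta and M.~Tomamichel, The fidelity of recovery is multiplicative, \emph{IEEE Trans. Inf. Theory} 62, 1758 (2016).

\bibitem{Bowen} G.~Bowen, Quantum feedback channels, \emph{IEEE Trans. Inf. Theory} 50, 2429 (2004).

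\bibitem{CLL} A.~M.~Childs, D.~W.~Leung and H.-K.~Lo, Two-way quantum communication channels, arXiv:quant-ph/0506039.

\bibitem{CDP} G.~Chiribella, G.~M.~D'Ariano and P.~Perinotti, Theoretical framework for quantum networks, \emph{Phys. Rev. A} 80, 022339 (2009).

\bibitem{CHM} T.~Cooney, C.~Hirche, C.~Morgan, J.~P.~Olson, K.~P.~Seshadreesan, J.~Watrous and M.~M.~Wilde, Operational meaning of quantum measures of recovery, \emph{Phys. Rev. A} 94, 022310 (2016).

\bibitem{CJPP} T.~Cooney, M.~Junge, C.~Palazuelos and D.~P\'erez-Garc\'ia, Rank-one quantum games, \emph{Comput. Complexity} 24, 133 (2015).

\bibitem{CMW} T.~Cooney, M.~Mosonyi and M.~M.~Wilde, Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication, \emph{Commun. Math. Phys.} 344, 797 (2016); arXiv:1408.3373.

\bibitem{DW} R.~Duan and A.~Winter, No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number, \emph{IEEE Trans. Inf. Theory} 62, 891 (2016).

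\bibitem{FFF} K.~Fang, H.~Fawzi and O.~Fawzi, Generalized quantum asymptotic equipartition, arXiv:2411.04035.

\bibitem{FWTB} K.~Fang, X.~Wang, M.~Tomamichel and M.~Berta, Quantum channel simulation and the channel's smooth max-information, \emph{IEEE Trans. Inf. Theory} 66, 2129 (2020).

\bibitem{Frenkel} P.~E.~Frenkel, Integral formula for quantum relative entropy implies data processing inequality, \emph{Quantum} 7, 1102 (2023).

\bibitem{GJL} M.~Gao, Z.~Ji and C.~Liu, Quantum channel Stein's lemma with an exponential strong converse, arXiv:2609.27196.

\bibitem{Gour} G.~Gour, Failure of the asymptotic equipartition property for quantum channels, arXiv:2609.15004.

\bibitem{Harcharras} A.~Harcharras, Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets, \emph{Studia Math.} 137, 203 (1999).

\bibitem{HL} A.~W.~Harrow and D.~W.~Leung, A communication-efficient nonlocal measurement with application to communication complexity and bipartite gate capacities, \emph{IEEE Trans. Inf. Theory} 57, 5504 (2011).

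\bibitem{HS} A.~W.~Harrow and P.~W.~Shor, Time reversal and exchange symmetries of unitary gate capacities, \emph{IEEE Trans. Inf. Theory} 56, 462 (2010).

\bibitem{HT} M.~Hayashi and M.~Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, \emph{J. Math. Phys.} 57, 102201 (2016).

\bibitem{HY} M.~Hayashi and H.~Yamasaki, Generalized quantum Stein's lemma and second law of quantum resource theories, arXiv:2408.02722.

\bibitem{HiT} C.~Hirche and M.~Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, \emph{Commun. Math. Phys.} 405, 208 (2024).

\bibitem{KRS} R.~K\"onig, R.~Renner and C.~Schaffner, The operational meaning of min- and max-entropy, \emph{IEEE Trans. Inf. Theory} 55, 4337 (2009).

\bibitem{LM} D.~Leung and W.~Matthews, On the power of PPT-preserving and non-signalling codes, \emph{IEEE Trans. Inf. Theory} 61, 4486 (2015).

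\bibitem{LY} K.~Li and Y.~Yao, Strong converse exponent for entanglement-assisted communication, arXiv:2209.00555.

\bibitem{LS} N.~Linial and A.~Shraibman, Lower bounds in communication complexity based on factorization norms, \emph{Random Structures Algorithms} 34, 368 (2009).

\bibitem{Matthews} W.~Matthews, A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes, \emph{IEEE Trans. Inf. Theory} 58, 7036 (2012).

\bibitem{Pisier} G.~Pisier, \emph{Introduction to Operator Space Theory}, Cambridge University Press (2003).

\bibitem{RCMI} \emph{R\'enyi quantum conditional mutual information}, arXiv:2612.34883.

\bibitem{SS} L.~Schmitt and D.~Sutter, The regularized channel R\'enyi divergence is continuous, arXiv:2609.29885.

\bibitem{WY} J.~Wang and Y.~Yang, Continuity of regularized channel R\'enyi divergences, arXiv:2609.28635.

\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press (2018).

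\end{thebibliography}

\end{document}
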